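# Capital Injection Cycles: A Game of Impulse Control and Stopping with No Stationary Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor can rescue a firm by injecting capital, and a second party can end the venture before a deadline. Such games are usually solved by seeking payoffs that do not depend on the time remaining. We show that, in the non-zero-sum case, this can fail however distant the deadline. In our example the state is a Brownian motion on the half-line. The data are bounded, Lipschitz and time-homogeneous apart from discounting, and the players' payoffs differ only in their intervention costs. There is exactly one pure Markov equilibrium. It cycles forever as the deadline recedes, and every stationary approximation of the stopper's payoff errs by almost half of that payoff's range. The perpetual game has a randomised stationary equilibrium, which is not even a limit point. In networks of such firms with suitable terminal payoffs, pure Markov equilibria simulate Turing machines. Deciding whether their payoffs converge uniformly is PSPACE-hard for finite networks and undecidable for one fixed infinite periodic network.

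## 1 Introduction

The fate of a firm in difficulty often rests with two parties. One can recapitalise it at a fixed cost, and the other can sell up and leave. Mguni [Mgu18] modelled injection and exit as a finite-horizon game of impulse control and stopping, with verification theorems for zero-sum and non-zero-sum payoffs.

To obtain solutions, Section 8 of [Mgu18] looks for value functions of the form $e^{-\delta t}\chi(x)$. This yields thresholds that ignore the deadline. In a zero-sum game with bounded, discounted, time-homogeneous rewards, there is an asymptotic justification: moving the deadline beyond $T$ changes the value by $O(e^{-\delta T})$. A natural improvement of [Mgu18] would be a similar estimate for non-zero-sum games, perhaps under non-degenerate noise or uniqueness of equilibrium.

We show that there is no such estimate, even under both hypotheses. In our example the best stationary approximation is, in the supremum norm, hardly better than a constant.

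### Theoretical Background

Verification theorems for stationary non-zero-sum impulse games appear in [ABC+20] and, for a controller facing a stopper, in [CD20]. Stationary equilibria of stopping games may need randomisation. For wars of attrition driven by a linear diffusion, [DGM24] proves existence when players may stop at a rate measured in local time. One might hope that randomised equilibria of this type supply the missing long-horizon limit. Our example has one, and the finite-horizon payoffs stay away from it.

### Organisation

Section 2 presents the example and Section 3 discusses related work. Section 4 defines the game and Section 5 states the results. Section 6 analyses best replies and Section 7 determines the equilibria. Section 8 constructs networks that compute. The Appendix contains the kernel estimates.

## 2 Investment Problem

### Description of The Problem

Fix a large number $L$. The firm's liquidity $X$ is a standard Brownian motion. Player I, the investor, may at any time inject $2L$. The firm is ruined when $X$ reaches $0$, unless he injects at that instant. Player II, the stopper, may sell the firm and so end the game. Both players maximise, and both discount at rate $1/2$.

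They have the same running reward $f$ and the same final reward $G$:

$$f(x)=\min(x,L)+w,\qquad G(x)=2\min(x,L),\qquad w=\tfrac14e^{-L}.$$

Their costs per injection are

$$c_1=2L,\qquad c_2=2L-\beta,\qquad \beta=2e^L .$$

Thus the investor pays what he injects, and the stopper collects a fee.

The mechanism is as follows. Because $G$ has a concave kink, both players lose value while the firm stays in business at level $L$. The stopper accepts this loss only if she expects a rescue later. The investor finds a rescue worthwhile only if he expects the stopper to sell afterwards. Diffusion and discounting put a delay of about $L$ into each forecast, and the result is a cycle of length about $4L$.

## 3 Current Literature

The closest precedent is in discrete time. Zinkevich, Greenwald and Littman [ZGL05] give finite Markov games in which value iteration cycles instead of finding a stationary equilibrium. Our loop of opposed incentives adapts their idea. For linear-quadratic games, [WSE99] studies the long-horizon limit in continuous time, and [SHK25] gives numerical evidence of cycles in discrete time. Oscillating solutions occur in non-monotone mean field games [Cir19], while [CZ26] proves turnpike estimates for open-loop games under a monotonicity condition.

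That diffusion can act as a delay and sustain oscillations is known from thermostat models [GM21]. Undecidability has been proved for other questions about games, including constrained equilibria of stochastic games [UW11] and impartial games that emulate cellular automata [Lar12].

### Contributions

We know of no earlier proof that the unique pure Markov equilibrium of a discounted stopping or impulse game with non-degenerate Brownian noise fails to converge. Nor do we know of earlier complexity bounds for convergence in these games.

Discrete time supplies a clock, whereas here the players may act at any instant and noise blurs each switch. The main task is to prove that each switch by one player causes exactly one switch by the other, with estimates that do not deteriorate from cycle to cycle.

Our results concern Markov equilibria. We make no claim about history-dependent equilibria, or about whether the particular examples in [Mgu18] cycle.

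## 4 Description of The Game

### The Dynamics

It costs little to treat several firms at once. A *network* is a countable set $I$ with a finite, non-empty, ordered list $N(i)\subset I$ for each $i\in I$. The state is $(x,i)\in[0,\infty)\times I$. An injection selects $j\in N(i)$ and moves the state to $(x+2L,j)$. Between injections, $x$ is a Brownian motion and $i$ is constant.

Throughout, **$s$ denotes the time remaining**. Let $\tau_n$ be the injection times, and let $\zeta\le s$ be the time of sale, ruin or deadline, whichever comes first. Player $p\in\{1,2\}$ receives

$$J_p=\mathbb E\Big[\int_0^\zeta e^{-t/2}f(X_t)\,dt-c_p\sum_n e^{-\tau_n/2}+e^{-\zeta/2}G(X_\zeta)+e^{-s/2}H_p(X_s,i_s)1_{\{\zeta=s\}}\Big].$$

The extra terminal payoffs are specified by a configuration $\xi^0\in\{0,1\}^I$:

$$H_1(x,i)=-(1-\xi^0_i)\varphi(x),\qquad H_2(x,i)=(1-\xi^0_i)\beta\psi(x).$$

Here, with $T_z$ the Brownian hitting time of $z$,

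$$\varphi(x)=\mathbb E_x[e^{-T_L/2};T_L<T_0],\qquad \psi(x)=\mathbb E_x[e^{-T_0/2};T_0<T_L].$$

For $x\le L$ these equal $\sinh x/\sinh L$ and $\sinh(L-x)/\sinh L$. For $x\ge L$ they equal $e^{L-x}$ and $0$.

The *one-firm game* of Section 2 has $I=N(1)=\{1\}$ and $\xi^0=1$, so that $H_1=H_2=0$.

### Strategies

Play proceeds in *rounds* separated by injections. In each round, each player chooses a possibly randomised stopping time, and player I also chooses a target firm. These choices may depend on the past. Randomisation is private.

Players act only while $s>0$, and player II only while $x>0$. If both act at once, the sale takes precedence. Successive injections may occur at the same instant. We require $\mathbb E\sum_ne^{-\tau_n/2}<\infty$ when player II never stops.

**Definition 4.1.** A *Markov rule* prescribes a plan for each round, depending measurably on its starting point $(s,x,i)$ alone. It must lack memory: if the player has not acted before a Brownian stopping time $\theta$, the remaining plan has, conditionally on the path so far, the law prescribed at $(s-\theta,X_\theta,i)$.

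A Markov rule is *pure* if it acts on first entry into a relatively closed set, with a Borel choice of target. It is *regular* if it injects only at $x=0$ (player I), or stops only at $x=L$ (player II).

**Definition 4.2.** A *Markov equilibrium up to $T\le\infty$* is a pair of Markov rules from which neither player can profitably deviate, to any strategy, at any starting point with $s<T$. Its payoffs are denoted $V_p(s,x,i)$.

The case $T=\infty$ covers all finite deadlines at once, and is meant when $T$ is not mentioned. The *perpetual game* is the game with $s=\infty$.

Lemma 6.1 shows that **every pure Markov equilibrium is regular**. For randomised rules, it shows that regularity excludes only actions that lose money when they take effect.

### Notation

Bounds written with $C$, $O(\cdot)$ or $o(\cdot)$ refer to $L\to\infty$. They are uniform in the network, the rules, the state and $s$. A *schedule* is a sequence $0=t_0<r_0<t_1<r_1<\cdots$ with

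$$|r_n-t_n-L|\le2\sqrt L,\qquad |t_{n+1}-r_n-L|\le\sqrt L .$$

We put $r_{-1}=0$.

## 5 Statement of Main Results

There is an absolute constant $L_0$ such that the following results hold for every $L\ge L_0$.

**Theorem 5.1 (Perpetual cycles).** For the one-firm game there is a schedule with the following properties.

1. For each $T\le\infty$ there is exactly one pure Markov equilibrium up to $T$. Player I injects when $x=0$ and $s\in\bigcup_{n\ge0}[t_{2n},t_{2n+1}]$. Player II stops when $x=L$ and $s\in\bigcup_{n\ge0}[r_{2n-1},r_{2n}]$. Every regular Markov equilibrium gives the same play almost surely, except possibly when started at a point $(t_n,0)$ or $(r_n,L)$.

2. In the pure equilibrium $0\le V_2\le\beta+1$. Moreover, $V_2(s,0)\ge\beta$ when player I injects, and $V_2(s,0)=0$ otherwise. Hence every function $\chi$ satisfies
$$\limsup_{s\to\infty}\ \sup_{x\ge0}|V_2(s,x)-\chi(x)|\ge\beta/2 .$$
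Player I's payoff also oscillates. We have $V_1(s,L)=2L$ when player II stops, and $V_1(s,L)=2L-1+o(1)$ for $r_{2n}+\sqrt L\le s<r_{2n+1}$.

3. The perpetual game has a randomised stationary equilibrium in which player II's payoff at $0$ is $(\frac12+o(1))\beta$. This is not a limit point of $V_2(s,0)$ in the pure equilibrium.

The lower bound in part 2 is sharp to within $1/2$, since the constant $(\beta+1)/2$ has error at most $(\beta+1)/2$.

For a network, define configurations $\xi^n$ by

$$\xi^{n+1}_i=\prod_{j\in N(i)}(1-\xi^n_j).\tag{1}$$

Call this run *sequential* if each step changes at most one coordinate.

**Theorem 5.2 (Equilibria follow the run).** Suppose the run from $\xi^0$ is sequential. Then a pure Markov equilibrium exists. Every regular Markov equilibrium up to $T$ has a schedule such that, for $s<T$:

(a) If $t_n<s<t_{n+1}$, player I injects at $(0,i)$ exactly when $\xi_i^{n+1}=0$, and his target $j$ has $\xi^n_j=1$.

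(b) If $r_{n-1}<s<r_n$, player II stops at $(L,i)$ exactly when $\xi^n_i=1$.

(c) If $t_n+\sqrt L\le s<t_{n+1}$, then $V_2(s,x,i)/\beta=(1-\xi^{n+1}_i)e^{-x}+o(1)$.

For $T=\infty$, the payoffs converge uniformly in $(x,i)$ as $s\to\infty$ if and only if the run reaches a fixed point.

**Theorem 5.3 (Complexity of the limit).** Fix $L\ge L_0$, and consider uniform convergence of regular Markov equilibrium payoffs for networks with sequential runs.

1. There is a fixed translation-invariant network on $\mathbb Z\times\{1,\dots,M\}$ for which convergence is undecidable. The input is $\xi^0$, which differs from a fixed translation-invariant configuration at finitely many firms.
2. For finite networks, deciding convergence is PSPACE-hard.
3. There are $c>0$ and networks with arbitrarily many firms $n$ whose payoffs converge, although some $V_2(\cdot,0,i)$ jumps by at least $\beta$ at a time $s\ge2^{cn}L$.

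## 6 Best Replies in The Game of Impulse Control and Stopping

Let $\ell$ be the semimartingale local time of $X$ at $L$, and let $Y_n$ be the liquidity just before injection $n$. Tanaka's formula for $e^{-t/2}G(X_t)$ gives the *net payoff*

$$J_p-G(x)=\mathbb E\Big[\int_0^\zeta e^{-t/2}(w\,dt-d\ell_t)+\sum_ne^{-\tau_n/2}\big(\beta1_{\{p=2\}}-G(Y_n)\big)+e^{-s/2}H_p1_{\{\zeta=s\}}\Big].\tag{2}$$

We work with net payoffs from now on. Tanaka's formula for $\varphi$ shows that $e^{-t/2}\varphi(X_t)$, stopped at $T_0$, is a supermartingale, and that

$$\Lambda(x):=\mathbb E_x\int_0^{T_0}e^{-t/2}d\ell_t=(1-e^{-2L})\varphi(x).\tag{3}$$

The second part of the next lemma is a version of the familiar principle that injections should be postponed until liquidity is zero; compare [LZ08].

**Lemma 6.1.**

(i) A sale at $x\ne L$ can be postponed with a strict gain for player II.

(ii) Against a regular rule of player II, a strategy that injects at a positive level with positive probability is strictly worse than one that injects only at $0$.

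(iii) Every pure Markov equilibrium is regular.

*Proof.* (i) Let her wait until $X$ leaves a small interval avoiding $0$ and $L$, time $s/2$ passes, or an injection has been made, and then stop. No local time accrues. The gain is positive because $w>0$ and $\beta>G$.

(ii) Put the injections ordered by the original strategy in a queue, and execute the first one whenever the new liquidity $X'$ is $0$. Then $X=X'+2L\times(\text{queue length})$.

While the queue is non-empty, $X\ge2L$, so the original play has no sale, ruin or local time. Whenever the queue empties, the two states coincide. By lack of memory, we can couple player II's actions so that they agree while the queue is empty.

Consider the stretch of the new play during which order $n$ heads the queue. It starts no earlier than $\tau_n$, at level $z=Y_n\wedge2L$, and ends no later than the next visit to $0$. Relative to the original play, three losses can occur on this stretch. Their expectations, discounted to its start, are bounded as follows.

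- Local time costs at most $\varphi(z)$, by (3).
- Reaching the deadline costs at most $\varphi(z)$, by $-\varphi\le H_1\le0$ and the supermartingale property.
- A sale costs at most $2w\varphi(z)$, since the original net continuation payoff is at most $2w$.

The new strategy saves $G(Y_n)$ at time $\tau_n$. Since $\varphi(z)\le\min(z,L)/L$, we have $G(Y_n)>3\varphi(z)$ whenever $Y_n>0$, and both sides vanish when $Y_n=0$. Sum over the orders placed before the new play ends. These include the first order at a positive level, so the expected gain is strict.

(iii) By (i), player II's set lies in $\{x=L\}$. Suppose player I's set contains a point with $x>0$. If she does not stop there, this contradicts (ii). If she does, she gains $\beta-2L$ by stopping just after the injection. ∎

Fix a regular rule for the opponent. Let $u$ and $v$ be the net best-reply values of players I and II. Player I need only inject at $0$. Player II need only stop at $L$, since she loses nothing by waiting for the next visit there.

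The expected discount factor from $2L$ to $0$ is $e^{-2L}$. Thus the dynamic programming operator from one injection to the next is a contraction. A regular rule is a best reply exactly when it is optimal in each round for the continuation values $u$ or $v$. These values are *causal*: at $s$, they do not depend on the opponent's rule at larger times remaining.

By (2) and (3),

$$-2\le u\le2w,\qquad 0\le v\le2w+\frac{\beta e^{-x}}{1-e^{-2L}}.\tag{4}$$

For the last bound, put $B=\beta/(1-e^{-2L})$. The process $Be^{-t/2-X_t}$ is a martingale between injections. It drops by the discounted fee $\beta e^{-t/2}$ at each injection, and $Be^{-x}\ge H_2$. In particular, $v(s,L,i)\le3$, $v(s,2L,i)\le1$ and $G+v\le\beta+1$.

### The Delay Kernels

The discounted density of Brownian passage over a distance $L$ is $e^{-L}k(t)$, where

$$k(t)=L(2\pi t^3)^{-1/2}e^{-(t-L)^2/(2t)}$$

is a probability density. Let $\mathbf n$ be Itô's measure of excursions from $L$, normalised by $\ell$, and let $D$ be the excursion length. Put

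$$m(t)\,dt=e^{-t/2}\mathbf n(T_0\in dt,\ T_0<D),\qquad \nu(t)\,dt=e^{-t/2}\mathbf n(D\in dt,\ D<T_0).$$

All three kernels vanish for $t\le0$. The Appendix establishes the following facts, where $\gamma$ is the standard normal density.

- **(T1)** The function $\theta\mapsto\sqrt L\,k(L+\sqrt L\theta)$ converges to $\gamma$ in $W^{1,1}(\mathbb R)$, and hence uniformly. It and its derivative are bounded by $C$.
- **(T2)** $\|e^Lm-k\|_1+\sqrt L\,\|(e^Lm-k)'\|_1=o(1)$.
- **(T3)** On $(0,\infty)$, $\nu$ is smooth and decreasing, and $\nu(t)\le e^{-t/2}(2\pi t^3)^{-1/2}$.

A *signal* is a piecewise constant function $b:\mathbb R\to\{0,1\}$ whose jumps are at least $L$ apart. Its values at the jumps are ignored. We write $R\approx b$ on an interval if $R$ is $C^1$ there and

$$|R-k*b+\tfrac12|+\sqrt L\,|R'-(k*b)'|=o(1).$$

**Lemma 6.2.** Let $b$ be a signal.

(i) Suppose $R\approx b$ on an interval. Within distance $2\sqrt L$ of $r+L$, where $r$ is a jump of $b$, the function $R$ is strictly monotone in the direction of that jump. At distance at least $\sqrt L$ from every such $r+L$, we have $(2b(s-L)-1)R(s)\ge\frac14$.

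(ii) Suppose $|g|\le C$ on $\mathbb R$ and $g=b+E_1+E_2$ almost everywhere on $(-\infty,S)$. Suppose also that $\sup|E_1|=o(1)$ and that $\int|E_2|\le C$ over each interval of length $L/2$. Then $k*g-\frac12\approx b$ and $e^Lm*g-\frac12\approx b$ on $(-\infty,S+3L/4)$.

*Proof.* By (T1), the integral of $k+\sqrt L|k'|$ is bounded, and its part outside $[3L/4,5L/4]$ is $o(1)$.

(i) The case of constant $b$ is immediate. Otherwise, let $r$ be the jump nearest to $s-L$, let $\varepsilon=\pm1$ be its direction, and put $\theta=(s-L-r)/\sqrt L$. No other jump is closer than $L/2$ to $s-L$. Therefore

$$R(s)=\varepsilon\int_0^\theta\gamma+o(1),\qquad \sqrt L\,R'(s)=\varepsilon\gamma(\theta)+o(1).$$

Now use $\gamma(2)>0$ and $\int_0^1\gamma>1/3$.

(ii) If $s<S+3L/4$ and $t\in[3L/4,5L/4]$, then $s-t<S$. On this range $E_1$ contributes $o(1)$. So does $E_2$, because $k+\sqrt L|k'|\le C/\sqrt L$. The remaining $t$ contribute $o(1)$. Finally, (T2) allows us to replace $k$ by $e^Lm$. ∎

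### The Stopper's Reply

Let $a_i(s)$ be the probability that player I injects at $(s,0,i)$, and set $a_i(s)=1-\xi_i^0$ for $s\le0$. We say that player II *follows* $b$ in firm $i$ if she almost surely stops at the first visit to $L$ at which $b(\text{time remaining})=1$. Starting points $(r,L)$ with $r$ a jump of $b$ are disregarded, since they are almost surely not reached from elsewhere.

**Lemma 6.3.** Let player I use a regular rule, and let $0\le S\le\infty$. Suppose $a_i$ agrees on $(-\infty,S)$ with a signal $a$ whose jumps lie in $[0,S)$. Each jump $t$ can then be assigned a time $r$, with $|r-t-L|\le2\sqrt L$, so that the following holds.

Let $b$ start from $\xi_i^0$ and switch at these times. For $0<s<S+L/2$, the function $v(s,L,i)$ vanishes exactly on the closure of $\{b=1\}$, and a regular rule is optimal in firm $i$ exactly when it follows $b$. Whether $r<S+L/2$ is a switching time depends only on player I's rule on $(0,r)$.

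*Proof.* Write $y(s)=v(s,L,i)$ and $d(s)=v(s,0,i)$. Extend $d$ by $\beta(1-\xi_i^0)$ for $s\le0$. By the definition of $\psi$, this extension accounts exactly for $H_2$. By (4),

$$\beta a_i\le d\le(\beta+1)a_i.\tag{5}$$

*Step 1: reduction to local time.* We use the compensation formula [RY99, Ch. XII]. It says that the expected sum of a predictable functional over excursions equals the expected $d\ell$-integral of its $\mathbf n$-mean. Applied to (2), it gives

$$y(s)=\sup_\rho\mathbb E_L\int_0^{\rho\wedge T_0\wedge s}e^{-t/2}q(s-t)\,d\ell_t,\qquad q=-1+w\omega+m*d,\tag{6}$$

where $X_\rho=L$ on $\{\rho<\infty\}$ and

$$\omega(s)=\int_0^se^{-t/2}\mathbf n(D\wedge T_0>t)\,dt.$$

Since $\mathbf n(D>t)=\sqrt{2/(\pi t)}$, we have $0\le\omega\le2$, and $0\le\omega'\le1$ on $[1,\infty)$.

The function $q$ is bounded and continuous, so $y$ is continuous. A continuous reward process with integrable supremum has an optimal stopping time on a finite horizon [KS98, App. D]. Delaying that time to the next visit to $L$ shows that the supremum in (6) is attained.

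By (5) and Lemma 6.2(ii), $q/2\approx a$ on $(1,S+3L/4)$. The estimate for the value of $q$ holds on $(0,1]$ as well.

*Step 2: tests for stopping.* For $0\le r<s$ put

$$Q_r(s)=q(s)+\int_0^r\nu(s-z)y(z)\,dz.$$

Apply dynamic programming at the first visit to $L$ after time $s-r$, and apply the compensation formula to the excursion straddling that time. This gives

$$y(s)=\sup_\rho\mathbb E_L\int_0^{\rho\wedge T_0\wedge(s-r)}e^{-t/2}Q_r(s-t)\,d\ell_t,$$

and every optimal rule attains this supremum. Local time increases immediately from $L$, so we obtain two tests.

- **(A)** If $Q_r<0$ on $(r,r')$, then $y=0$ on $(r,r']$, and immediate stopping is the only optimal choice there.
- **(B)** If $Q_r(s)>0$ for some $r<s$, then $y(s)>0$. To see this, stop at the first visit to $L$ after a short fixed time.

In particular, $q(s)>0$ implies $y(s)>0$. If $y(r)=0$ with $r>0$, then (B) gives $Q_{r-\epsilon}(r)\le0$. Letting $\epsilon\downarrow0$ yields

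$$q(r)+\int_0^r\nu(r-z)y(z)\,dz\le0.\tag{7}$$

*Step 3: a downward jump of $a$.* Let the jump be at $t$, and put $c=t+L$. We need only treat jumps for which $[c-2\sqrt L,c+2\sqrt L]$ meets $(0,S+L/2)$. These intervals lie below $S+3L/4$.

By Lemma 6.2(i), $q(c-\sqrt L)>0$, so $y(c-\sqrt L)>0$. We claim that $y$ has a zero in $(c-\sqrt L,c+\frac32\sqrt L]$. Otherwise, an optimal rule from $s=c+\frac32\sqrt L$ would not stop during the first $h=\frac12\sqrt L$ units of time. During that time $q\le-\frac12$, so

$$y(s)\le-\tfrac12\big(\Lambda(L)-e^{-h/2}\big)+3e^{-h/2}<0,$$

which is impossible. Let $r$ be the first such zero.

On $[r,c+2\sqrt L]$ the function $q$ is strictly decreasing. Since $\nu$ decreases, (7) gives $Q_r<0$ on $(r,c+2\sqrt L]$.

For $s\ge c+2\sqrt L$ we have $s-r\ge h$. By (T3), the integral term in $Q_r$ is at most $3\int_h^\infty\nu=o(1)$, and its derivative has modulus at most $3\nu(h)=o(L^{-1/2})$. Thus $Q_r/2\approx a$ from $c+2\sqrt L$ up to $S+3L/4$.

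*Step 4: the next upward jump.* Let it be at $t'$. By Lemma 6.2(i), $Q_r$ stays negative until a single zero $r'$ within $\sqrt L$ of $t'+L$. It is then positive up to $t'+L+\sqrt L$. From there, $q$ is positive until Step 3 applies again.

Tests (A) and (B) show that $y=0$ on $[r,r']$, and that $y>0$ afterwards until the next zero supplied by Step 3. If there is no next jump in range, $Q_r$ stays negative.

*Step 5: conclusion.* If $\xi_i^0=1$, begin with Step 4, taking $r=0$ and $Q_0=q$. If $\xi_i^0=0$, then $q$ is initially positive and we begin with Step 3. An optimal rule never stops where $y>0$, and by (A) it stops at once inside the intervals where $y=0$. This identifies the optimal play.

Finally, each switch is either a zero of $y$ that ends a positive stretch, or the first subsequent zero of the corresponding $Q_r$. Both are determined by $q$ up to that time. ∎

### The Investor's Reply

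Put $U_j(s)=e^Lu(s,2L,j)$. An injection at $0$ has zero net cost, so

$$u(s,0,i)=e^{-L}\max\Big(0,\max_{j\in N(i)}U_j(s)\Big).\tag{8}$$

A regular rule is a best reply exactly when it selects only maximisers in (8), with the entry $0$ standing for ruin.

**Lemma 6.4.** Suppose player II's rule is regular and, in firm $j$, follows a signal $b$ that equals $\xi_j^0$ on $(-\infty,L/2)$. Then $U_j$ is continuous on $(0,\infty)$ and initially has the sign of $2\xi_j^0-1$. For each jump $r$ of $b$, it has exactly one zero within $\sqrt L$ of $r+L$, and it changes sign there. It has no other zeros.

*Proof.* Put $g(s)=1+u(s,L,j)$ for $s>0$, and $g(s)=\xi_j^0$ for $s\le0$. This extension accounts exactly for $H_1$. Conditioning on the first passage from $2L$ to $L$ gives

$$U_j(s)=(k*g)(s)-\tfrac12-\tfrac12\mathbb E_{2L}e^{-(T_L\wedge s)/2}.\tag{9}$$

Where $b=1$, we have $g=1$. Now suppose $b(s)=0$ with $s>0$. Let $r$ be the last jump before $s$, or $0$ if there is none. With $\theta=T_0\wedge(s-r)$, equations (2) and (3) give

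$$u(s,L,j)+\Lambda(L)=\mathbb E_L\Big[w\int_0^\theta e^{-t/2}dt+e^{-\theta/2}\big(u(s-\theta,X_\theta,j)+\Lambda(X_\theta)\big)\Big].$$

We have $|u+\Lambda|\le2$ everywhere, and $0\le u+\Lambda\le2w$ at $x=0$. Hence

$$|g(s)|\le2e^{-L}+2e^{-(s-r)/2}.\tag{10}$$

Lemma 6.2(ii) therefore applies to $g$. For $s\ge L/2$, the last term of (9) and its derivative are $O(e^{-L/4})$. So $U_j\approx b$ there, and Lemma 6.2(i) gives the stated zeros and signs.

It remains to treat $0<s<L/2$. If $\xi_j^0=1$, then $k*g=1$ there, and (9) is strictly positive. If $\xi_j^0=0$, then $k*g=o(1)$ there, and (9) is negative. ∎

## 7 Equilibria of The Non-Zero-Sum Game

*Proof of Theorem 5.2.*

*Step 1: every regular equilibrium follows the run.* We show, for $S=0,L/2,L,\dots$, that some schedule satisfies (a), (b) and

$$\operatorname{sign}U_j(s)=2\xi_j^n-1\qquad(t_n<s<t_{n+1})\tag{11}$$

for $s<S\wedge T$. Times beyond the range considered, or at which nothing switches, are placed $L$ after their predecessors unless a lemma assigns them. By causality, rules may be extended arbitrarily beyond that range.

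For $S=0$ there is nothing to prove. Suppose the claim holds for $S<T$. Then $a_i$ agrees on $(-\infty,S)$ with the signal that jumps at those $t_n<S$ for which $\xi_i^{n+1}\ne\xi_i^n$. The run is sequential, so each $t_n$ belongs to at most one firm. Lemma 6.3 supplies the corresponding $r_n$ and gives (b) for $s<(S+L/2)\wedge T$.

Player II's switches are at least $2L-3\sqrt L$ apart, and none precedes $L/2$. Lemma 6.4 then supplies the times $t_{n+1}$ and gives (11) on the same range. By (8), player I injects exactly when some $j\in N(i)$ has $\xi_j^n=1$, and he chooses such a $j$. By (1), this is (a).

*Step 2: existence.* Let $B^0$ be player II's rule that follows the constant signals $\xi_i^0$. Define pure rules recursively.

- $A^n$ is the best reply to $B^n$ that injects at $0$ when $\max_{j\in N(i)}U_j\ge0$, choosing the first maximiser.
- $B^{n+1}$ is the best reply to $A^n$ that stops at $L$ when $v(s,L,i)=0$.

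Apply Lemma 6.4, and Lemma 6.3 with $S=\infty$. Until the run reaches a fixed point, $B^n$ makes $n$ switches through $\xi^0,\dots,\xi^n$ and then remains at $\xi^n$. The switches of $A^{n-1}$ and $B^n$ interlace as in a schedule, provided that each $B^{n+1}$ keeps the switching times of $B^n$. We check this last property by induction.

It is trivial for $n=0$. Suppose $B^n$ agrees with $B^{n-1}$ before its last switch $r_{n-1}$. By causality, $A^n=A^{n-1}$ on $(0,r_{n-1})$. The last assertion of Lemma 6.3 shows that their best replies have the same switches up to and including $r_{n-1}$, as required.

The rules therefore stabilise on each bounded range of $s$. By causality, their limits are best replies to each other. They are pure because $U_j$ and $v(\cdot,L,i)$ are continuous.

*Step 3: the payoff formula.* For $x\ge L$, statement (c) follows from (4). For $x<L$, condition on the exit from $(0,L)$. With $d$ as in Lemma 6.3,

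$$v(s,x,i)=\mathbb E_x\big[e^{-T_0/2}d(s-T_0);T_0<T_L\big]+O(1).$$

By (a) and (5), $d=\beta(1-\xi_i^{n+1})+O(1)$ on $(s-\sqrt L,s]$. Paths with $T_0\ge\sqrt L$ contribute $O(\beta e^{-\sqrt L/2})$. Since $\psi(x)=e^{-x}+o(1)$ and $G=o(\beta)$, statement (c) follows.

*Step 4: convergence.* If coordinate $i$ changes at step $n\ge1$, then (5) shows that $V_2(\cdot,0,i)$ jumps by at least $\beta$ at $t_n$. So a run with infinitely many changes precludes uniform convergence.

Suppose instead that the run reaches a fixed point $\xi$. For $s$ beyond some $s_*$, the decisions to inject and stop in firm $i$ depend only on $\xi_i$, and every target has $\xi_j=1$. Take $s'>s>s_*$ and drive the two plays with the same Brownian motion. Their rewards agree until time $s-s_*$. By (4), their payoffs differ by at most $C\beta e^{-(s-s_*)/2}$. ∎

*Proof of Theorem 5.1.* The run is $1,0,1,0,\dots$, which is sequential. Step 2 above constructs the stated equilibrium.

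For uniqueness, let $(A,B)$ be a regular equilibrium up to $T$. By Step 1 it follows some schedule. Suppose the first $n$ switches of $B$ are $r_0,\dots,r_{n-1}$. Let $\tilde r$ be its next switch, or $T$ if there is none.

Then $B$ and $B^n$ give the same play for $s<\tilde r$. There is only one target, so (8) gives $A=A^n$ there, except at the finitely many zeros of $U$. These exceptions do not affect $q$ in (6). Thus $B$ and $B^{n+1}$ face the same $q$ up to $\tilde r$, and Lemma 6.3 gives $\tilde r=r_n\wedge T$.

By induction, the schedules coincide below $T$. Pure equilibria are regular by Lemma 6.1, and closedness fixes their actions at the switching times. This proves part 1. Part 2 follows from (4), (5) and (10).

For part 3, let player I inject at $0$ with probability $\pi$. Let player II stop at rate $\kappa$ per unit of local time at $L$. Lemma 6.1 and formula (6) also apply without a deadline.

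Put $v_0=2w(1-e^{-L})$. The total mass of $m$ is $1/(2\sinh L)$, by the Appendix. Choose $\pi$ so that

$$-1+w\omega(\infty)+\frac{\pi(\beta+v_0)}{2\sinh L}=0 .$$

Then $\pi=\frac12+o(1)$. The values $v(L)=0$, $v(2L)=v_0$ and $v(0)=\pi(\beta+v_0)$ solve player II's dynamic programming equations, with $q=0$. So every rule that stops only at $L$ is optimal for her.

If player I never injects, his net payoff from $L$ is

$$\big(-1+w\omega(\infty)\big)\,\mathbb E_L\int_0^{T_0}e^{-t/2-\kappa\ell_t}\,d\ell_t .$$

As $\kappa$ runs from $0$ to $\infty$, this moves continuously from $-1+o(1)$ to $0$. Choose $\kappa$ so that it equals $-\frac12(1-e^{-L})$. His net payoff from $2L$ is then $v_0-\frac12e^{-L}(1-e^{-L})=0$. These values solve (8) with indifference, so injecting with probability $\pi$ is optimal. ∎

## 8 Examples

**Example 8.1 (A pure stationary equilibrium does not help).** Take three firms with

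$$N(1)=\{1,2\},\qquad N(2)=\{3\},\qquad N(3)=\{2\}.$$

The configuration $(0,1,0)$ is fixed by (1). For this $\xi^0$, Theorem 5.2 gives pure equilibrium rules that do not depend on $s$. Letting $s\to\infty$ in the equilibrium inequalities, by dominated convergence, shows that they form an equilibrium of the perpetual game.

For $\xi^0=(1,0,1)$, the first coordinate alternates forever and the others stay fixed. No regular equilibrium then has convergent payoffs. The two games differ only in bounded payments at the deadline.

**Example 8.2 (Networks that compute).** We use the standard two-wire encoding of bits by NOR latches, in the tradition of asynchronous circuit theory [MB59].

Consider a collection of bits and *instructions*. An instruction consists of finitely many conditions of the form $z=\sigma$, one of which is distinguished. When all its conditions hold, it is *enabled* and flips the bit in the distinguished condition. Assume that each bit occurs in finitely many instructions, and that at most one instruction is enabled at each stage of the computation.

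Create two firms $[z,0]$ and $[z,1]$ for each bit, and one firm for each instruction $P$. Their lists are as follows.

- $N([z,\sigma])$ contains $[z,1-\sigma]$ and all instructions with distinguished condition $z=\sigma$.
- $N(P)$ contains $[z,1-\sigma]$ for each condition $z=\sigma$ of $P$, and all other instructions whose distinguished bit occurs in $P$.

Encode an assignment by giving $[z,\sigma]$ the value $1$ exactly when $z=\sigma$, and giving every instruction the value $0$. In such a configuration, (1) changes only the enabled instruction $P$, if there is one. Let its distinguished condition be $z=\sigma$. The next four steps are

$$P\to1,\qquad[z,\sigma]\to0,\qquad[z,1-\sigma]\to1,\qquad P\to0 .$$

While $P=1$, every other instruction mentioning $z$ is held at $0$ by $P$. Instructions not mentioning $z$ still have a failed condition, and the firms of other bits have unchanged inputs. So each step changes exactly one coordinate, and the result encodes the new assignment. The run is sequential, and it reaches a fixed point exactly when the computation ends.

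*Proof of Theorem 5.3.* Take a Turing machine with a binary tape and head moves $\Delta=\pm1$. At each cell $n$, use a tape bit $z_n$, a head bit $h_{\alpha,n}$ for each state $\alpha$, and a transit bit $g_{\alpha,\sigma,n}$ for each transition.

For a transition $(\alpha,\sigma)\mapsto(\alpha',\sigma',\Delta)$, write $h=h_{\alpha,n}$, $h'=h_{\alpha',n+\Delta}$ and $g=g_{\alpha,\sigma,n}$. Use these instructions:

| Conditions | Action |
|---|---|
| $h=1$, $z_n=\sigma$, all transit bits at cells $n-1,n,n+1$ are $0$ | set $g=1$ |
| $g=1$, $h=1$ | set $h=0$ |
| $g=1$, $h=0$, $z_n=1-\sigma'$ | flip $z_n$ |
| $g=1$, $h=0$, $z_n=\sigma'$, $h'=0$ | set $h'=1$ |
| $g=1$, $h'=1$ | set $g=0$ |

Start with one head bit equal to $1$ and all transit bits equal to $0$. The instructions are then enabled one at a time in the order shown, with the third skipped when $\sigma'=\sigma$. Together they perform one machine step. By Example 8.2 and Theorem 5.2, the payoffs converge uniformly exactly when the machine halts.

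For part 1, use a universal machine. The network is translation-invariant, and the input and initial head position alter finitely many coordinates of $\xi^0$.

For part 2, use a fixed polynomial-space machine that halts on the members of a PSPACE-complete language and loops otherwise. Keep only the polynomially many cells allowed by its space bound.

For part 3, use a fixed machine that runs a binary counter on $K$ cells and then halts. The network has $O(K)$ firms, and the run changes for $2^{\Omega(K)}$ steps. Since $t_n\ge nL$, the last change gives the required jump. ∎

## Appendix: Proof of (T1)–(T3)

The excursion laws follow from the classical Brownian exit laws [BS02] by starting at distance $\epsilon$ from $L$, dividing by $2\epsilon$ and letting $\epsilon\downarrow0$. With $\lambda=\sqrt{1+2p}$, they give

$$\int_0^\infty e^{-pt}m(t)\,dt=\frac{\lambda}{2\sinh\lambda L},\qquad 
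\nu(t)=e^{-t/2}\Big[(8\pi t^3)^{-1/2}+\frac{\pi^2}{2L^3}\sum_{j\ge1}j^2e^{-\pi^2j^2t/(2L^2)}\Big].$$

The second formula shows that $\nu$ is smooth and decreasing. The density of $D$ under $\mathbf n$ is $(2\pi t^3)^{-1/2}$, which gives the bound in (T3).

The Laplace transform of $k$ is $e^{L-\lambda L}$. Differentiating the transform of $e^{-L}k$ in $L$ shows that

$$\tilde k(t)=(L/t-1/L)\,k(t)$$

has transform $\lambda e^{L-\lambda L}$. Consequently

$$e^Lm=\tilde k+\sum_{n\ge1}e^{-2nL}\,\tilde k*k^{*2n}.\tag{12}$$

Put $t=L+\sqrt L\theta>0$ and $\eta=L/t$. Then

$$\sqrt L\,k(t)=(2\pi)^{-1/2}\eta^{3/2}e^{-\eta\theta^2/2},\qquad 
\frac{d}{d\theta}\log k(t)=-\frac{3\eta}{2\sqrt L}-\frac{\theta\eta(\eta+1)}2,\qquad 
\frac{d\eta}{d\theta}=-\frac{\eta^2}{\sqrt L}.$$

So the rescaled $k$ and $\tilde k$ converge pointwise to $\gamma$, and their derivatives converge pointwise to $\gamma'$. All four functions are bounded by a fixed polynomial in $\eta$ and $|\theta|$ times $e^{-\eta\theta^2/2}$.

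For $L\ge4$ we have $\eta\ge1/(1+|\theta|)$, and $\eta\le2$ unless $|\theta|\ge1$. Hence all four functions are bounded by $Ce^{-|\theta|/8}$. Dominated convergence gives (T1), and the same statement for $\tilde k$. In the norm of (T2), the sum in (12) is $O(e^{-2L})$. This proves (T2). ∎
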